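# Approximation Schemes for Partitioning Kernel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel graph joins every two of $n$ points by an edge whose weight falls off with their distance. Clustering the points is often posed as partitioning this graph. For kernels that decay no faster than $r^{-t}$, Quanrud showed how to sparsify the graph in nearly linear time. General partitioning algorithms can then be applied, with their polylogarithmic approximation factors. We ask whether the geometry can remove these factors.

The answer changes at $t=2$. For every $t<2$, in every metric space, we give polynomial time approximation schemes for minimum bisection, sparsest cut, conductance, normalized $k$-cut and $k$-terminal cut, for fixed $k$. In Euclidean space $\mathbb R^p$ with polynomial spread, they run in $O(pn^{1+\delta})$ time for any fixed $\delta>0$, if prescribed part sizes may be met approximately. At $t=2$ we give quasi-polynomial time schemes, and show that under Gap-ETH they cannot all be made polynomial. For $t>2$, bisection is as hard to approximate as in general graphs and 3-terminal cut is APX-hard, even in Euclidean space.

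## 1 Introduction

A standard way to cluster points is to weight each pair by a similarity kernel and then look for a balanced partition that cuts little weight [26]. There are two obstacles. The graph has $n^2$ edges, and the partitioning problems are NP-hard. Quanrud [24] and Alman, Chu, Schild and Song [1] removed the first obstacle for smooth kernels by constructing spectral sparsifiers directly from the points. Partitioning is one of the motivations given in [24].

This work addresses the second obstacle. An algorithm that treats the sparsifier as an arbitrary graph makes no further use of the geometry. We show that for slowly decaying kernels, the triangle inequality alone is enough to obtain $(1+\epsilon)$-approximations.

### 1.1 Kernels

Call $\kappa:\mathbb R_{>0}\to\mathbb R_{>0}$ **$t$-smooth** if $\kappa(r)$ is nonincreasing and $r^t\kappa(r)$ is nondecreasing. This is Condition 4.3 of [24], a radial version of the smoothness studied in [5]. The kernels $1/r$ and $1/(1+r)$ are 1-smooth. The rational quadratic kernel $(1+r^2)^{-a}$ is $2a$-smooth, so the Cauchy kernel $1/(1+r^2)$ is 2-smooth. The Gaussian kernel is not $t$-smooth for any $t$.

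A **$t$-kernel graph** is the complete graph on a set $V$ of $n$ distinct points of a metric space, with weights $w(x,y)=\kappa(\operatorname{dist}(x,y))$ for a $t$-smooth $\kappa$. We write $\operatorname{cut}(S)$ for the weight of the edges leaving $S$.

### 1.2 Partitioning problems

We consider the following problems over partitions $(S_1,\dots,S_k)$ of $V$. Here $\pi(S)$ is either $|S|$ or the total weighted degree of $S$.

- **Sized partition.** Minimize the weight between parts, subject to prescribed sizes $|S_a|$. This includes minimum bisection.
- **Seeded partition.** Minimize the weight between parts, when some points are assigned to parts in advance. This includes $k$-terminal cut.
- **Ratio cut and normalized cut.** Minimize $\sum_a\operatorname{cut}(S_a)/\pi(S_a)$. This includes uniform sparsest cut.
- **Expansion and conductance.** For $k=2$, minimize $\operatorname{cut}(S_1)/\min_a\pi(S_a)$.

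In general graphs one has an $O(\sqrt{\log n})$-approximation for sparsest cut [4] and an $O(\log n)$-approximation for bisection [25]. A recent preprint shows that every constant factor is NP-hard for uniform sparsest cut [21]. Exact bisection remains NP-hard in $t$-kernel graphs for every $t>0$, because distances in $\{1,2\}$ can encode any graph.

### 1.3 Algorithms and results

#### 1.3.1 General metrics

The main result makes no assumption on dimension, spread, bandwidth or the distribution of the points.

**Theorem 1.1.** *Fix $t\le 2$. In any $t$-kernel graph, each problem of Section 1.2 can be $(1+\epsilon)$-approximated with high probability. The running time is*
$$2^{(k/\epsilon)^{O(1)}}\,n^{O(k)}\quad\text{if } t<2,\qquad\qquad 2^{k(\log(n)/\epsilon)^{O(1)}}\quad\text{if } t=2.$$
*Prescribed sizes are met exactly.*

The exponent 2 can already be seen on a line. Cutting a row of evenly spaced points severs $j$ edges of length $j$, for a total weight of $\sum_j j^{1-t}$. When $t<2$, the long edges dominate this sum. The same threshold is familiar from one-dimensional spin systems [13].

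We show that every metric space can be split so that long edges dominate in this sense. Take a random low-diameter partition of a set of diameter 1. A ball of radius $r$ is split with probability roughly $r$. Fix an exponent $s$ between $t-1$ and $1$, and call the ball *heavy* if it holds an $r^s$ fraction of the points. Since $s<1$, there are so few disjoint heavy balls that the partition can avoid all the small ones. Since $s>t-1$, the other small balls lose little weight.

Recursing, we obtain a hierarchy that separates two kinds of edges. The short ones are replaced by a capacitated tree, whose expected cost on any fixed cut is an $O(\epsilon)$ fraction of that cut. The long ones form matrices with bounded entries, whose cuts are nearly determined by a few linear statistics. A dynamic program tracks these statistics. For $t<2$, neither the error nor the number of statistics grows with the depth of the hierarchy.

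#### 1.3.2 Euclidean spaces

For Euclidean inputs, the scheme is almost as fast in $n$ as sparsification itself.

**Theorem 1.2.** *Fix $t<2$, $k$, $\epsilon$ and $\delta>0$. For $n$ points in $\mathbb R^p$ with spread $n^{O(1)}$, the approximations of Theorem 1.1 can be computed in $O(pn^{1+\delta})$ time. For sized partition, the output has sizes within $1\pm\epsilon$ of those prescribed, and costs at most $1+\epsilon$ times the optimum with exact sizes.*

The hidden constants are large, and we make no claim of practicality.

#### 1.3.3 Lower bounds

Both changes in behavior at $t=2$ are necessary.

**Theorem 1.3.** *Let $\kappa(r)=r^{-t}$.*

1. *Fix $t>2$. For Euclidean points, seeded partition with $k=3$ is APX-hard. Moreover, for constant $C$, a $C$-approximation for bisection gives a $(C+o(1))$-approximation for bisection in all connected unweighted graphs.*
2. *Let $t=2$. Under randomized Gap-ETH, seeded partition with $k=3$ has no polynomial time approximation scheme in general metrics.*

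We do not know whether polynomial time schemes exist for Euclidean points at $t=2$.

### 1.4 Additional related work

The closest earlier schemes are for dense graphs [3, 16], for graphs whose weights *are* a metric [15], and for graphs with few large eigenvalues [18, 22]. Vainstein et al. [27] give schemes for maximization objectives in hierarchical clustering, including for metric-based similarities, when a constant fraction of the weights are large. Kernel graphs need not belong to any of these classes. For example, $n/2$ tight pairs give $n/2$ normalized adjacency eigenvalues near 1, and the best bisection can be an arbitrarily small fraction of the total weight.

Several of our tools come from earlier work. Dynamic programming over a random dissection follows Arora [2]. The underlying partition is that of [7], with the analysis of [14]. Cells with thin boundaries for arbitrary measures appear in harmonic analysis [11], and trees that dominate cuts are central to [25]. We also use column sampling [17], and we keep one representative per class of partial solutions as in [6].

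### 1.5 Organization

Section 2 gives preliminaries. Section 3 proves the structure theorem, and Section 4 derives Theorem 1.1 from it. Section 5 proves Theorem 1.2. Section 6 proves Theorem 1.3 and can be read separately.

## 2 Preliminaries

Arithmetic operations and evaluations of $\kappa$ take unit time. Constants may depend on $t$. A $t$-smooth kernel is also smooth for every larger exponent, so in Sections 2–5 we assume $1\le t\le2$.

**Lemma 2.1.** *The function $d(x,y)=w(x,y)^{-1/t}$, with $d(x,x)=0$, is a metric.*

*Proof.* The function $g=\kappa^{-1/t}$ is nondecreasing, and $g(r)/r$ is nonincreasing. The latter gives $g(a+b)\le g(a)+g(b)$. Hence $g$ preserves the triangle inequality. ■

From now on $w=d^{-t}$, and lengths, diameters and closed balls $B(x,r)$ refer to $d$. A partition **splits** a set that meets two of its parts, and **separates** an edge whose endpoints lie in different parts.

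**Lemma 2.2** ([7, 14]). *Let $Q$ be a finite metric space and let $R>0$. Draw a radius $\varrho\in[R/16,R/8]$ and an ordering of $Q$, uniformly and independently. Assign each point to the first point within distance $\varrho$ of it. The resulting parts have diameter at most $R/4$, and*
$$\mathrm P[B(x,r)\text{ is split}]\le \frac{32r}{R}\,\ln\frac{e|Q|}{|B(x,r)|}.$$

*Proof.* We may assume $R=1$ and $r\le1/32$. Let $z$ be the first point in the ordering with $d(x,z)\le\varrho+r$. The ball is split only if $d(x,z)>\varrho-r$, and $\varrho-r\ge r$.

List $Q$ as $z_1,z_2,\dots$ by distance from $x$. A split with $z=z_i$ requires $i>|B(x,r)|$. It also requires that $\varrho$ lie in a given interval of length $2r$, and that $z_i$ precede $z_1,\dots,z_{i-1}$. This has probability at most $32r/i$. Sum over $i$. ■

For sets $S$ and $Y$, let $m_Y(S)=\min\{|Y\cap S|,|Y\setminus S|\}$.

## 3 The structure of kernel graphs

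In this section we approximate the cuts of a kernel graph by a tree together with a few bounded matrices at each node.

A **dissection** is a rooted tree $T$ of subsets of $V$, called **cells**. The root is $V$, the leaves are the singletons, and the children of a cell partition it. The edge from a cell $C$ to its parent has a capacity $\operatorname{cap}(C)$. Given $S\subseteq V$, label each leaf by its side of the cut. Then $\operatorname{cut}_T(S)$ is the least total capacity of edges with differently labeled ends, over all ways to label the internal cells with sides.

Fix an integer $h\ge1$. The **atoms** of an internal cell $Q$ are its descendants $h$ levels down, together with any leaves reached sooner. A **block** of $Q$ consists of a union $U$ of its atoms, a bound $\omega_U$, and a symmetric matrix $A_U\in[0,\omega_U]^{U\times U}$ in which $A_U(x,y)$ depends only on the atoms of $x$ and $y$. Let
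$$\operatorname{cut}_U(S)=\sum_{x\in U\cap S,\ y\in U\setminus S}A_U(x,y).$$

**Theorem 3.1.** *For $\epsilon\in(0,1]$, one can sample in expected polynomial time a dissection with at most $N$ blocks per cell, such that $F=\operatorname{cut}_T+\sum_U\operatorname{cut}_U$ satisfies the following for every $S\subseteq V$.*

*(i) $F(S)\ge\operatorname{cut}(S)$ always.*

*(ii) $\mathrm E[F(S)]\le(1+58\epsilon)\operatorname{cut}(S)$.*

*(iii) $\sum_U\omega_U|U|\,m_U(S)\le2K\operatorname{cut}(S)$ always.*

*The parameters $h,N,K$ are at most $(2/\epsilon)^{O(1)}$ if $t<2$, and at most $(\log(n)/\epsilon)^{O(1)}$ if $t=2$.*

Section 3.1 splits a single cell. Section 3.2 routes the short separated edges through the tree, and Section 3.3 puts the remaining edges into blocks.

### 3.1 Splitting a cell

A **patch** is a pair $(B,\rho)$ of a set and a length. It **covers** the edges inside $B$ that are longer than $\rho$.

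**Lemma 3.2.** *Let $Q\subseteq V$ with $|Q|\ge2$, let $R\ge\operatorname{diam}Q$, and let $\eta\in(0,1]$. In expected polynomial time, one can sample a partition of $Q$ into parts of diameter at most $R/4$, at most $N$ patches in $Q$, and loads $\ell(x)\ge0$ for $x\in Q$, with the following properties.*

*(i) Every patch has $\rho\ge2^{-J}R$ and $\operatorname{diam}B\le\Lambda\rho$.*

*(ii) The separated, uncovered edges of $Q$ at $x$ have total weight at most $\ell(x)$.*

*(iii) $\mathrm E[\ell(x)]\le\eta|Q|R^{-t}$.*

*If $t<2$, then $N=1$, $J=O(\log(2/\eta))$ and $\Lambda=2^J$. If $t=2$, then $N=O(\log^4(n)/\eta)$, $J=O(\log n)$ and $\Lambda=12$.*

*Proof.* Scale so that $R=1$, and take all balls within $Q$. For $j\ge0$, let $r_j=2^{-j}$ and $\mu_j(x)=|B(x,r_j)|/|Q|$. An edge has **class** $j$ if its length is in $(r_j/2,r_j]$. Such an edge has weight at most $4r_j^{-t}$.

We will choose a set $I$ of classes and thresholds $\theta_j\in(0,1]$. Call $x$ **$j$-heavy** if $\mu_j(x)\ge\theta_j$. Draw the partition of Lemma 2.2, and set
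$$\ell(x)=4|Q|\sum_{j\in I}\mu_j(x)\,r_j^{-t}\cdot\mathbf 1[x\text{ is not $j$-heavy and }B(x,r_j)\text{ is split}].$$
This pays for the separated edges at $x$ in every class $j\in I$ for which $x$ is not $j$-heavy. By Lemma 2.2,
$$\mathrm E[\ell(x)]\le128|Q|\sum_{j\in I:\ \mu_j(x)<\theta_j}r_j^{1-t}\,\mu_j(x)\ln\frac e{\mu_j(x)}.\tag{1}$$

For each $j\in I$, fix a maximal set of $j$-heavy points with pairwise distances greater than $2r_j$. It has at most $1/\theta_j$ points, since their balls of radius $r_j$ are disjoint. Call the balls of radius $3r_j$ around these points the **guards** of class $j$. For every $j$-heavy $x$, the ball $B(x,r_j)$ lies in a guard of class $j$. By Lemma 2.2,
$$\mathrm E[\#\text{ split guards}]\le96\sum_{j\in I}\frac{r_j}{\theta_j}\ln\left(e\min\{1/\theta_j,n\}\right).\tag{2}$$

In both cases below, we resample until an event of probability at least $1/2$ occurs. This at most doubles the bound (1).

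**(Case 1) $t<2$.** Let $\gamma=1-t/2>0$, let $\theta_j=r_j^{t/2}$, and let $I=\{j\ge J\}$, where $J$ is the least integer with
$$256\sum_{j\ge J}(1+j)2^{-\gamma j}\le\eta.$$
Note that $r_j^{1-t}\theta_j=r_j/\theta_j=2^{-\gamma j}$ and $\ln(e/\theta_j)\le1+j$. The function $u\ln(e/u)$ is increasing on $(0,1]$. Hence (1) is at most $\eta|Q|/2$, and (2) is less than $1/2$.

Resample until no ball $B(x,r_j)$ is split for which $j\ge J$ and $x$ is $j$-heavy. This event holds whenever no guard is split, so it has probability at least $1/2$. Output the single patch $(Q,2^{-J})$, which covers all classes below $J$. A separated edge of class $j\ge J$ has no $j$-heavy endpoint, so (ii) holds.

**(Case 2) $t=2$.** Let $J=\lceil\log_2(128n\ln(en))\rceil$ and $I=\{0,\dots,J-1\}$. Let $\theta_j=\theta r_j$, where $\theta=\eta/(256J\ln(en))$. Since $\mu_j(x)\ge1/n$, (1) is at most $\eta|Q|/2$. Also (2) is at most $N/4$, for $N=\lceil384J\ln(en)/\theta\rceil$. The probability that some ball $B(x,r_J)$ is split is at most $32n2^{-J}\ln(en)\le1/4$.

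Resample until at most $N$ guards are split and no ball $B(x,r_J)$ is split. For each split guard $B$ of class $j$, output the patch $(B,r_j/2)$. No edge of class $J$ or more is separated. A separated edge of class $j<J$ with a $j$-heavy endpoint lies in a split guard of class $j$, so it is covered. Thus (ii) holds. ■

### 3.2 Analysis of short edges

We build the dissection by applying Lemma 3.2 recursively. For a cell $Q$ with $|Q|\ge2$, pick any $x_Q\in Q$ and use $R_Q=2\max_{y\in Q}d(x_Q,y)$. Then $\operatorname{diam}Q\le R_Q\le2\operatorname{diam}Q$. So $Q$ has at least two children, and each internal child $C$ has $R_C\le R_Q/2$. In particular, for $x\ne y$,
$$\sum_{Q\ni x,y}R_Q^{-t}\le2w(x,y).\tag{3}$$

Let $\ell_Q$ denote the loads at $Q$. Each point $x\in Q$ reserves capacity $\ell_Q(x)$ on the path from its leaf up to $Q$. That is,
$$\operatorname{cap}(C)=\sum_{x\in C}\ \sum_{Q\supsetneq C}\ell_Q(x).$$
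Every edge is separated at exactly one cell. Call the edge **short** if no patch of that cell covers it.

**Lemma 3.3.** *For every $S$, the short edges leaving $S$ have total weight at most $\operatorname{cut}_T(S)$. Moreover, $\mathrm E[\operatorname{cut}_T(S)]\le56\eta\operatorname{cut}(S)$.*

*Proof.* Given a labeling of $T$, let $\chi(x,Q)$ be the number of label changes on the path from $x$ to $Q$. The labeling costs $\sum_Q\sum_{x\in Q}\ell_Q(x)\chi(x,Q)$. If a short edge leaves $S$ and is separated at $Q$, then one endpoint $x$ disagrees with the label of $Q$, so $\chi(x,Q)\ge1$. Charging the edge to $\ell_Q(x)$ proves the first statement.

For the second statement we need a labeling that changes rarely. For an internal cell $Q$, define
$$\lambda(Q)=|Q|R_Q^{-t},\qquad \Delta(Q)=\sum_{P\supseteq Q}\lambda(P),\qquad \nu_Q(y)=\sum_{P\supseteq Q,\ P\ni y}R_P^{-t},$$
where $P$ ranges over cells. Then $\nu_Q$ is a measure on $V$ of total mass $\Delta(Q)$. Call $\lfloor\log_2\Delta(Q)\rfloor$ the **phase** of $Q$, and let $Q^*\supseteq Q$ be the highest cell with the same phase. Label $Q$ by the side of the cut with more $\nu_{Q^*}$-mass, breaking ties toward $S$.

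Let $b(x)$ be the weight of the edges at $x$ that cross the cut.

*Claim 1. If $x\in Q$ and $\Delta(Q)\ge8b(x)$, then $Q$ has the same label as $x$.*

By (3), $\nu_{Q^*}(y)\le2w(x,y)$ for $y\ne x$. So the side opposite $x$ has mass at most $2b(x)$. The total mass is $\Delta(Q^*)>\Delta(Q)/2\ge4b(x)$.

*Claim 2. We have $\chi(x,Q)\le\varphi_x(\Delta(Q))$, where $\varphi_x(u)=2+\log_2(8b(x)/u)$ for $u<8b(x)$, and $\varphi_x(u)=0$ otherwise.*

The value $\Delta$ increases along the path from $Q$ down to $x$. The label can change just below a cell $P$ only if $P$ is the last cell of its phase on this path. By Claim 1, we also need $\Delta(P)<8b(x)$. At most $\varphi_x(\Delta(Q))$ phases qualify.

Both $\lambda(Q)$ and $\Delta(Q)$ are determined before $Q$ is split. Therefore
$$\begin{aligned}\mathrm E[\operatorname{cut}_T(S)]&\overset{(a)}\le\eta\sum_x\mathrm E\Big[\sum_{Q\ni x}\lambda(Q)\varphi_x(\Delta(Q))\Big]\overset{(b)}\le\eta\sum_x\int_0^\infty\varphi_x(u)\,du\\&=8\Big(2+\frac1{\ln2}\Big)\eta\sum_xb(x)\le56\eta\operatorname{cut}(S).\end{aligned}$$
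Step (a) combines Claim 2 with Lemma 3.2(iii). For (b), the values $\lambda(Q)$ are the increments of $\Delta$ along the path to $x$, and $\varphi_x$ is nonincreasing. ■

*Remark 3.4.* For $t<2$, take $\eta=1$ and add $2^{Jt}\lambda(Q)$ to every load at $Q$. The loads then pay for all separated edges. The same proof gives a random tree that dominates every cut and preserves each one within a constant factor in expectation.

### 3.3 Analysis of long edges

*Proof of Theorem 3.1.* Use the dissection above with $\eta=\epsilon$, and let $h=J+\lceil\log_2(20/\epsilon)\rceil$. Fix an internal cell $Q$. Choose a representative in each of its atoms, and write $\hat x$ for the representative of $x$. For every patch $(B,\rho)$ of $Q$, the atoms have diameter at most $2^{-h}R_Q\le\epsilon\rho/20$.

Process the patches of $Q$ in any order. For the patch $(B,\rho)$, let $U$ be the union of the atoms meeting $B$, and let $\omega_U=8\rho^{-t}$. For $x,y\in U$, set $A_U(x,y)=(1+\epsilon)w(\hat x,\hat y)$ if

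- $x$ and $y$ are separated at $Q$,
- $d(\hat x,\hat y)>\rho/2$, and
- no earlier block of $Q$ is nonzero at $(x,y)$.

Otherwise set $A_U(x,y)=0$. The entries are at most $\omega_U$ and depend only on atoms, so this defines a block.

At a nonzero entry, $d(x,y)/d(\hat x,\hat y)$ lies in $[1-\epsilon/5,1+\epsilon/5]$. Hence
$$w(x,y)\le A_U(x,y)\le(1+2\epsilon)w(x,y).$$
Each edge has a nonzero entry in at most one block. An edge that is not short has such an entry, because the patch covering it gives $d(\hat x,\hat y)>\rho-\epsilon\rho/10>\rho/2$. Together with Lemma 3.3, this proves (i) and (ii).

For (iii), fix $x\ne y$, and number the cells containing both points $i=0,1,\dots$ from the bottom. Consider a block $U\ni x,y$ of cell $i$. Its patch satisfies $d(x,y)\le\operatorname{diam}U\le2\Lambda\rho$, and also $\rho\ge2^{i-J}d(x,y)$. Use the first bound for $i<J$ and the second for $i\ge J$. We get
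$$\sum_{U\ni x,y}\omega_U\le8N\big(J(2\Lambda)^t+2\big)w(x,y)\le Kw(x,y),\qquad K=48NJ\Lambda^2.$$
Now sum over the edges leaving $S$, and use $|U|\,m_U(S)\le2|U\cap S||U\setminus S|$. ■

## 4 The approximation scheme

All the problems of Section 1.2 reduce to the following statement.

**Theorem 4.1.** *Suppose we are given coefficients $c_1,\dots,c_k\ge0$, positive vertex weights $\pi$, and a possibly empty set of seeds. Within the time of Theorem 1.1, one can compute a list of partitions respecting the seeds, with the following guarantee. For each fixed partition $(S_a)$ respecting the seeds, with probability at least $1/2$, the list contains a partition $(X_a)$ such that*
$$|X_a|=|S_a|,\qquad e^{-\epsilon}\pi(S_a)\le\pi(X_a)\le e^{\epsilon}\pi(S_a)\qquad\text{for all }a,$$
*and $\sum_ac_a\operatorname{cut}(X_a)\le(1+O(\epsilon))\sum_ac_a\operatorname{cut}(S_a)$.*

We first show that a few statistics nearly determine the cut in a block. We then track these statistics from the leaves up.

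### 4.1 Test vectors

Let $\alpha=\epsilon/K$ and $s=\lceil\alpha^{-4}\rceil$. Each block $U$ receives a family $Z_U$ of **test vectors** in $[0,1]^U$, all constant on atoms:

- the all-ones vector;
- a vector $z_0$ within $\alpha$, in each coordinate, of the row averages of $A_U/\omega_U$;
- columns $z_1,\dots,z_s$ of $A_U/\omega_U$, chosen independently and uniformly.

Write $z(X)=\sum_{x\in X}z(x)$. For $Y\subseteq U$, we say that $X$ is **$\tau$-close to $S$ on $Y$** if
$$|z(X\cap Y)-z(S\cap Y)|\le\tau\,m_Y(S)\quad\text{for all }z\in Z_U.$$
For disjoint $Y$ and $Y'$ we have $m_Y(S)+m_{Y'}(S)\le m_{Y\cup Y'}(S)$. So $\tau$-closeness on both sets implies $\tau$-closeness on their union.

**Lemma 4.2.** *There is a number $\beta_U\ge0$, determined by the sampled columns and with $\mathrm E[\beta_U]\le\alpha$, such that whenever $X$ is $\alpha$-close to $S$ on $U$,*
$$\operatorname{cut}_U(X)\le\operatorname{cut}_U(S)+9(\alpha+\beta_U)\,\omega_U|U|\,m_U(S).$$

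*Proof.* Let $A=A_U/\omega_U$ and $u=|U|$. Define $\beta=\beta_U$ by
$$\Big\|A^2-\frac us\sum_{i=1}^sz_iz_i^{\mathsf T}\Big\|_F=\beta^2u^2.$$
Each entry of the sampled matrix is an average of $s$ independent variables in $[0,u]$, whose mean is the corresponding entry of $A^2$. Thus $\mathrm E[\beta^4]\le1/s$, and so $\mathrm E[\beta]\le\alpha$.

Restrict $X$ and $S$ to $U$. By complementing both if necessary, assume $|S|=m_U(S)=:m$. Then $|X|\le2m$. Let $f=\mathbf 1_X-\mathbf 1_S$ and $g=\mathbf 1_X+\mathbf 1_S$, so that $\|f\|_1=\|f\|_2^2\le3m$ and $\|g\|_2^2\le6m$. We have
$$\big(\operatorname{cut}_U(X)-\operatorname{cut}_U(S)\big)/\omega_U=\langle A\mathbf 1,f\rangle-\langle g,Af\rangle.$$
The first term is at most $u(|\langle z_0,f\rangle|+\alpha\|f\|_1)\le4\alpha um$. For the second,
$$\|Af\|_2^2\overset{(a)}\le\frac us\sum_{i=1}^s\langle z_i,f\rangle^2+\beta^2u^2\|f\|_2^2\overset{(b)}\le u\alpha^2m^2+3\beta^2u^2m\le3(\alpha+\beta)^2u^2m.$$
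Step (a) uses the definition of $\beta$, and (b) uses closeness. By Cauchy–Schwarz, $|\langle g,Af\rangle|\le5(\alpha+\beta)um$. ■

We store the statistics to a precision $\zeta\in(0,1)$. Let $M$ be the smaller of $Y\cap X$ and $Y\setminus X$, taking the former in a tie. The **fingerprint** of $X$ on $Y$ records which of the two sets is $M$, and whether $M$ is empty. If it is not empty, the fingerprint also records $i=\lfloor\log_2|M|\rfloor$, and $\lfloor z(M)/(\zeta2^i)\rfloor$ for each $z\in Z_U$. There are at most $O(\log n)(3/\zeta)^{s+2}$ fingerprints.

**Lemma 4.3.** *Let $X$ be $\tau$-close to $S$ on $Y$, with $\tau\le1$. If $X'$ has the same fingerprint on $Y$ as $X$, then $X'$ is $(\tau+2\zeta)$-close to $S$ on $Y$.*

*Proof.* The statistics of $X$ and $X'$ differ by at most $\zeta m_Y(X)$. The all-ones test vector gives $m_Y(X)\le2m_Y(S)$. ■

### 4.2 Algorithm

Sample the structure of Theorem 3.1 and then the test vectors. Make $T$ binary by inserting a balanced tree of **auxiliary** nodes between each cell and its children. We identify a node $W$ with the set of points below it. Let $H\le n$ be the height of the binary tree. Let $D=h\lceil\log_2n\rceil$ and $\zeta=\alpha/(2D)$.

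A block is **active** at $W$ if it belongs to one of the $h$ nearest cells strictly above $W$. At most $hN$ blocks are active at a node, and a block is active at no more than $D$ nodes of any downward path. If a block of a cell $Q$ strictly above $W$ is not active at $W$, then $W$ lies inside a single atom of $Q$.

An **entry** at $W$ consists of a partition $(X_a)$ of $W$ respecting the seeds, bits $\sigma_1,\dots,\sigma_k$, and a value. The bit $\sigma_a$ is the label of $W$ in the tree cut for part $a$. The **signature** of an entry lists, for each $a$:

- the bit $\sigma_a$ and the size $|X_a|$;
- the integer $\lfloor(H/\epsilon)\ln\pi(X_a)\rfloor$, if $X_a$ is nonempty;
- the fingerprint of $X_a$ on $U\cap W$, for each active block $U$.

```
partition-table(W)

1. if W is a leaf {x}, return one entry of value 0 for each part
   allowed for x, with bits indicating that part

2. compute the tables of the two children of W

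3. for each pair of entries, one from each child, and each choice
   of bits σ that agrees with the bits of every auxiliary child

   A. unite the two partitions to get (X_a), and add their values
   B. for each child C that is a cell, and each a for which the
      bit of C differs from σ_a, add c_a · cap(C)
   C. for each block U of W and each a, add c_a · cut_U(X_a)

4. of these candidates, keep one of least value per signature
```

Figure 1: The dynamic program. The output list is the table at the root.

### 4.3 Analysis

*Proof of Theorem 4.1.* For each $a$, the bits used to build a root entry form a labeling of $T$ for the set $X_a$. So the value of the entry is at least $\sum_ac_aF(X_a)$, which is at least $\sum_ac_a\operatorname{cut}(X_a)$.

Fix $(S_a)$, and for each $a$ fix a labeling that attains $\operatorname{cut}_T(S_a)$. Give each auxiliary node the label of the cell above it. We designate one entry at every node. At a leaf, it is the entry that agrees with $(S_a)$. At an internal node, the designated entries of the children and the fixed labels define a *designated candidate*. The designated entry is the surviving entry with the signature of that candidate.

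*Claim 1. The designated entry at $W$ has $|X_a|=|S_a\cap W|$. At the root, $\pi(X_a)$ is within a factor $e^\epsilon$ of $\pi(S_a)$.*

Passing from a candidate to the survivor preserves sizes, and changes each weight by a factor of at most $e^{\epsilon/H}$. Induct on the height.

*Claim 2. For each block $U$ of a cell $Q$, the designated candidate at $Q$ has $X_a$ $\alpha$-close to $S_a$ on $U$.*

Consider the nodes $W$ strictly below $Q$. If $U$ is inactive at $W$, then $U\cap W$ is empty or equal to $W$, and all test vectors are constant on it. By Claim 1, the designated entry is then $0$-close on $U\cap W$. The same holds at every leaf. Moving upward, taking unions preserves closeness. By Lemma 4.3, each active node adds at most $2\zeta$. The total is at most $2\zeta D=\alpha$.

By Claim 2 and Lemma 4.2, the designated root entry has value at most
$$\Psi=\sum_ac_a\Big(F(S_a)+9\sum_U(\alpha+\beta_U)\,\omega_U|U|\,m_U(S_a)\Big).$$
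Let $\Psi_0=\sum_ac_a\operatorname{cut}(S_a)$. Theorem 3.1 gives $\Psi\ge\Psi_0$ always, and
$$\mathrm E[\Psi]\le(1+58\epsilon+36\alpha K)\Psi_0=(1+94\epsilon)\Psi_0.$$
By Markov's inequality applied to $\Psi-\Psi_0$, we have $\Psi\le(1+188\epsilon)\Psi_0$ with probability at least $1/2$.

It remains to count signatures. A sum $\pi(X_a)$ is within a factor $n$ of its largest term, so it falls in one of $n^{O(1)}/\epsilon$ classes. The number of signatures at a node is therefore at most
$$(n/\epsilon)^{O(k)}\cdot(\log(n)/\zeta)^{O(khNs)}.$$
The running time is polynomial in this number and $n$. For $t=2$ this gives the claimed bound. For $t<2$ the exponent $q=O(khNs)$ is $(k/\epsilon)^{O(1)}$, and the bound follows from $(\ln n)^q\le q!\,n$. ■

*Proof of Theorem 1.1.* For sized partition, seeded partition, expansion and conductance, apply Theorem 4.1 with all $c_a=1$, and return the best feasible partition in the list.

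For ratio cut and normalized cut, let $(S_a)$ be optimal. Guess for each $a$ a power $c_a$ of $1+\epsilon$ with $1\le c_a\pi(S_a)\le1+\epsilon$. There are $O(n\log(n)/\epsilon)$ choices for each $a$. For the right guess, the partition from Theorem 4.1 satisfies
$$\sum_a\frac{\operatorname{cut}(X_a)}{\pi(X_a)}\le e^\epsilon\sum_ac_a\operatorname{cut}(X_a)\le(1+O(\epsilon))\sum_a\frac{\operatorname{cut}(S_a)}{\pi(S_a)}.$$
Finally, rescale $\epsilon$ and take the best of $O(\log n)$ independent runs. ■

## 5 Euclidean kernel graphs

In this section we implement the scheme without reading all the edges. The parameters $t<2$, $k$, $\epsilon$ and $\delta$ are fixed, and $\tilde O$ hides powers of $\log n$ that depend on them. We use two known tools, each correct with high probability.

**Two-hop spanners** [19]. For $Q\subseteq V\subset\mathbb R^p$, one can build in $\tilde O(p|Q|n^\delta)$ time a graph on $Q$ with $\tilde O(|Q|n^\delta)$ edges, in which every pair $x,y$ is joined by a path of at most two edges, each of length $O(1/\delta)\|x-y\|$. To do so, at each of the $O(\log n)$ distance scales, draw $\tilde O(n^\delta)$ locality-sensitive hash functions [10] and put a star on every bucket.

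**Least-element lists** [8]. For a graph with edge lengths and a random vertex ordering, nearly linear preprocessing supports two queries in $\tilde O(1)$ time. One returns the first vertex of a given ball. The other returns an estimate between one and two times the size of the ball.

*Proof of Theorem 1.2.* We analyze the algorithm as if every high-probability subroutine succeeds, which changes the success probability by $o(1)$. Since $g(r)/r$ is nonincreasing in Lemma 2.1, the metric $d$ has polynomial spread. So $T$ has depth $O(\log n)$, and $H=O(\log^2n)$.

*Claim 1. Lemma 3.2 can be implemented in $\tilde O(p|Q|n^\delta)$ time, with $J$ larger by a constant.*

Build the spanner on $Q$, give each edge its length under $d$, and let $\tilde d$ be the shortest-path metric. Because the paths have two hops, $d\le\tilde d\le cd$ for some $c=O(1/\delta)$.

Run Case 1 of Lemma 3.2 on $\tilde d$, with the same $R$ and with $\eta/(4c^t)$ in place of $\eta$. That case estimates only the classes $j\ge J$, so it does not matter that the $\tilde d$-diameter may exceed $R$. Multiply the loads by $c^t$, and output the patch $(Q,2^{-J}R/c)$. Every uncovered edge has $\tilde d$-class at least $J$ and weight at most $c^t\tilde d^{-t}$, so the loads pay for it.

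Use estimates $\hat\mu_j\in[\mu_j,2\mu_j]$ in the loads, and declare $x$ to be $j$-heavy when $\hat\mu_j(x)\ge2\theta_j$. Heavy points still have $\mu_j\ge\theta_j$, so (2) is unchanged. The other points have $\mu_j<2\theta_j$, so our bound on (1) grows by a factor of at most 4.

The partition is read from the least-element lists. To find the split balls, compute the distance from each point to the nearest other part. This takes one run of Dijkstra's algorithm inside each part, with each point initialized to its shortest edge leaving the part. Only $O(\log n)$ classes have balls with more than one point, and $O(\log n)$ trials suffice with high probability. This proves Claim 1.

The whole dissection thus takes $\tilde O(pn^{1+\delta})$ time. Blocks are kept implicit, and an entry of $A_U$ costs one distance evaluation. The vector $z_0$ is obtained by averaging $O(\log(n)/\alpha^2)$ random entries in one row per atom. All test vectors together take $\tilde O(pn)$ time. The degrees, when needed, are computed within $1\pm\epsilon$ in $\tilde O(pn)$ time from the spectral sparsifier of [24, Theorem 1.3].

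*Claim 2. The dynamic program can be run in $\tilde O(pn)$ time, with sizes preserved within $1\pm\epsilon$.*

We make two changes. First, set $\zeta=\alpha/(2H)$. In the signature, replace $|X_a|$ by the fingerprint of $X_a$ on $W$ for the all-ones vector alone. By Lemma 4.3 and induction, the designated entry at a node $W$ of height $i$ satisfies
$$\big||X_a|-|S_a\cap W|\big|\le2\zeta i\cdot m_W(S_a).$$
It is also $2\zeta i$-close on $U\cap W$ for every block $U$ of a cell strictly above $W$. For inactive blocks this follows from the displayed inequality, because the test vectors are constant on $U\cap W$ with values in $[0,1]$. For active blocks it follows from Lemma 4.3. Hence Claim 2 of Section 4.3 still holds, and the final sizes are within $1\pm\alpha$. The weights $\pi$ have polynomial range, so there are now only $\tilde O(1)$ signatures per node.

Second, replace $\operatorname{cut}_U(X)$ in step 3C by an overestimate with additive error at most $\alpha\omega_U|U\cap X||U\setminus X|$. By Hoeffding's inequality, $O(\log(n)/\alpha^2)$ random crossing pairs suffice. Values remain upper bounds on costs. For a designated candidate the added error is at most $2\alpha\omega_U|U|m_U(S_a)$. By Theorem 3.1(iii), this increases $\Psi$ by at most $4\epsilon\Psi_0$.

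Each node $W$ now takes $\tilde O(|W|+p)$ time, and $\sum_W|W|\le n(H+1)$. This proves Claim 2.

There are $\tilde O(1)$ guesses for the coefficients $c_a$, and the sparsifier evaluates each listed partition within $1\pm\epsilon$. The total time is $\tilde O(pn^{1+\delta})$. Halving $\delta$ absorbs the logarithms. ■

## 6 Lower bounds

Once $t\ge2$, a long row of points behaves like a single edge. We use this to simulate arbitrary graphs.

We rely on the following facts. Dahlhaus et al. [9] show that unweighted 3-terminal cut is APX-hard. Their reduction replaces each edge of a Max-Cut instance with edge set $E$ by a gadget of constant size. The gadgets share three terminals, and the resulting optimum is $28|E|$ minus the maximum cut.

Randomized Gap-ETH [12, 20] asserts that for some $c>0$, no randomized $2^{o(m)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-c)m$ clauses can be satisfied. The gap-preserving reductions from this problem to bounded-degree Max-Cut [23] have linear size. Apply [9] next, and split each terminal into one seed per incident edge. It follows that under Gap-ETH, seeded partition with $k=3$ has no $2^{o(m)}$-time approximation scheme on unweighted bounded-degree graphs with $m$ edges and optimum $\Omega(m)$.

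*Proof of Theorem 1.3.* Let $G_0$ be a simple unweighted graph with $m$ edges and no isolated vertices. Let $L$ be odd and let $M\ge L$. Replace each edge by a **wire** of length $L$, with $L-1$ interior points at unit spacing. Replace each vertex by a **cluster** of $M$ points, which inherit its seed if it has one.

For $t>2$, place vertex $u$ at $(L/\sqrt2)e_u$ and use straight wires. For $t=2$, use the shortest-path metric along the wires, with different components far apart.

We compute as if the points of a cluster coincide and cannot be separated. To justify this, spread them within distance $n^{-2}$ of their vertex. All other weights change by a factor $1\pm o(1)$ and sum to $O(n^2)$. Splitting a cluster costs $\Omega(n^4)$, so no constant-factor approximation does so.

Let $\Gamma=\sum_{j=1}^{L-1}j^{1-t}$.

*Claim 1. If a partition of the points induces a partition of $G_0$ that cuts $q$ edges, then it costs at least $\Gamma q$.*

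Consider the wire of a cut edge $uv$. For $1\le i\le j<L$, take the path that starts at the $j$th point of the cluster of $u$, visits the wire points $i,i+j,i+2j,\dots$, and ends at the $j$th point of the cluster of $v$. These paths are edge-disjoint, also across different wires. Each contains a cut edge of length at most $j$, and there are $j$ paths for each $j$.

*Claim 2. A partition of $G_0$ that cuts $q$ edges extends to a partition of the points of cost at most $\Gamma q+\Xi$. Here $\Xi\le n^2(3/L)^t$. If $t=2$, $M=L$ and $G_0$ has bounded degree, then $\Xi=O(m^2/\log^2m)$.*

Assign each point to its nearest vertex. Among the interior points of a cut wire, at most $j$ pairs at distance $j$ are cut. These pairs contribute at most $\Gamma q$ in total.

Any other cut pair has its points assigned to vertices $u\ne v$, and the two are not both interior to a wire $uv$. In the Euclidean case they differ by at least $L/(2\sqrt2)$ in coordinate $u$ or $v$. In the shortest-path case their distance is at least $L\operatorname{hop}(u,v)/2$, where $\operatorname{hop}$ is the distance in $G_0$. Either way the distance is at least $L/3$, which gives the first bound on $\Xi$.

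For the second bound, each vertex is assigned $O(L)$ points, so $\Xi=O\big(\sum_{u\ne v}\operatorname{hop}(u,v)^{-2}\big)$. For a small constant $c'>0$, each vertex has only $O(\sqrt m)$ vertices within $c'\log m$ hops. The sum is therefore $O(m^2/\log^2m)$.

To prove part 1, take $M=mL$ and $L=\Theta(m^{5/(t-2)})$. Then $n=O(m^2L)$ is polynomial, $\Gamma\ge1$, and $\Xi=O(m^4L^{2-t})=o(1)$. By the two claims, the reduction preserves approximation ratios up to $o(1)$. This gives APX-hardness.

For bisection, also add $m(L-1)$ filler points, at distance at least $L$ from each other and from everything else. The bound on $\Xi$ still holds. Every bisection of $G_0$ extends to an exact bisection, by using the fillers to balance the wire points. Conversely, since $M>m(L-1)$, a bisection that splits no cluster has half of the clusters on each side.

To prove part 2, start from the bounded-degree instances above and take $M=L=\Theta(2^{m/\log m})$. Then $\Gamma\ge\ln L$, so $\Xi/\Gamma=O(m/\log m)$. This is a vanishing fraction of the optimum of $G_0$. The kernel graph has $n=O(mL)=2^{o(m)}$ points. A polynomial time approximation scheme would therefore contradict Gap-ETH. ■
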